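# A SHORT PROOF OF THE MAXISET THEOREM FOR BAYES RULES

Claude

*Autonomous unpublished manuscript*

In the heteroscedastic white noise model, Rivoirard identified the maxisets of the posterior median and mean under a prior mixing a point mass at zero with a heavy-tailed density. Both are the intersection of a weighted weak $l_q$ space with a Besov body. We give a short, self-contained proof that treats the two rules together. It rests on one inequality for the first absolute moment of the posterior, and it uses neither the threshold of the median nor monotonicity of the rules. Several assumptions of the original theorem are removed, and the same proof covers estimation of functions in $L_p$.

*Key words:* Bayes rules, maxisets, oracle inequality, spike and slab prior, weighted weak $l_q$ spaces.

*Mathematics Subject Classification:* 62C10, 62G05, 62G20.

## 1. Introduction

**1.1. Model.** We wish to recover a sequence $\theta=(\theta_k)_{k\ge1}$ from

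$$x_k=\theta_k+\varepsilon\sigma_k\xi_k,\qquad k\ge1. \tag{1}$$

The $\xi_k$ are independent standard Gaussian variables, $\varepsilon>0$ is the noise level, and the $\sigma_k>0$ are known. Unequal $\sigma_k$ arise, for instance, when a linear inverse problem is diagonalized.

**1.2. The prior and its Bayes rules.** Let $\gamma$ be a positive probability density and let $w_\varepsilon\in(0,1)$. Under the prior, the coordinates are independent and

$$\theta_k/(\varepsilon\sigma_k)\sim(1-w_\varepsilon)\,\delta_0+w_\varepsilon\,\gamma(u)\,du .$$

Fix $r>0$ and put

$$\pi_\varepsilon=\frac{1-w_\varepsilon}{w_\varepsilon},\qquad \lambda_\varepsilon=\varepsilon\sqrt{\log\pi_\varepsilon},\qquad \Lambda_\varepsilon=\lambda_\varepsilon^{-r}.$$

We make two assumptions.

$(A_1)$ There are $K,M>0$ such that $\gamma(u)\le Ke^{M|u-v|}\gamma(v)$ for all real $u,v$.

$(A_2)$ The map $\varepsilon\mapsto\pi_\varepsilon$ is continuous on $(0,\infty)$, $\inf_\varepsilon\pi_\varepsilon>1$, and $\lambda_\varepsilon\to0$ as $\varepsilon\to0$.

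Throughout, $\hat\theta$ stands for either of two estimators. For $k<\Lambda_\varepsilon$, the first takes $\hat\theta_k$ to be the posterior median of $\theta_k$ and the second takes the posterior mean. Both set $\hat\theta_k=0$ for $k\ge\Lambda_\varepsilon$.

**1.3. Maxisets and sequence spaces.** Following Cohen, DeVore, Kerkyacharian and Picard [5] and Kerkyacharian and Picard [8], we judge an estimator by the set of all sequences that it recovers at a given rate. Expectations are taken under (1) with $\theta$ fixed. We fix $1\le p<\infty$ and $0<q<p$.

**Definition 1.** Let $R_\varepsilon(\theta)=(\mathbb E\|\hat\theta-\theta\|_{l_p}^p)^{1/p}$. The maxiset of $\hat\theta$ for the rate $\rho_\varepsilon$ is

$$MS(\hat\theta,\rho_\varepsilon,p)=\Big\{\theta:\ \sup_{\varepsilon>0}R_\varepsilon(\theta)/\rho_\varepsilon<\infty\Big\}.$$

**Definition 2.** The Besov body of index $\eta>0$ and the weighted weak $l_q$ space are

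$$B^\eta_{p,\infty}=\Big\{\theta:\sup_{t>0}t^{p\eta}\sum_{k\ge t}|\theta_k|^p<\infty\Big\},\qquad wl_{p,q}(\sigma)=\Big\{\theta:\sup_{t>0}t^q\sum_k\sigma_k^p\mathbf 1_{|\theta_k|>t\sigma_k}<\infty\Big\}.$$

From now on, $\eta=(1-q/p)/r$.

**1.4. The maxiset theorem.** The main result of Rivoirard [9] (Theorems 2–5, summarized in Corollaries 1 and 2) is that, for both rules,

$$MS(\hat\theta,\lambda_\varepsilon^{1-q/p},p)=wl_{p,q}(\sigma)\cap B^\eta_{p,\infty}. \tag{2}$$

We prove the inclusion $\subset$ under $(A_1)$ and $(A_2)$ alone. For the inclusion $\supset$ we add one assumption.

$(A_3)$ There are $\alpha\in(0,1)$ and $T>0$ such that $\sum_{k<\Lambda_\varepsilon}\sigma_k^p\le T\pi_\varepsilon^\alpha$ for all $\varepsilon>0$.

These assumptions are weaker than those of [9], as we check in Section 2.4.

**1.5. Connections with earlier work.** The proof in [9] starts from the monotonicity and shrinkage properties established by Johnstone and Silverman [7]. It finds the asymptotics of the implicitly defined threshold of the median and a separate expansion for the mean. It then splits the risk according to the positions of $x_k$ and $\theta_k$ relative to multiples of that threshold, which produces eleven terms for the mean. Autin, Picard and Rivoirard [1] continued the maxiset study in the wavelet setting, for heavy-tailed priors and for Gaussian priors with large variance.

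Our starting point comes from work on the full posterior distribution. That posterior moments control both the mean and the median is observed by Castillo and van der Vaart [4] and by Castillo and Mismer [2, Section 1]. Assumption $(A_1)$ is condition (2.3) of [4]. The closest estimates to ours are those of Castillo and Szabó [3, Lemma 5], who bound posterior moments at a zero signal and uniformly in the signal, for densities with polynomial tails. Lemma 1(a) below is a coarse form of the bounded shrinkage property of [7]. Inequality (3) has the shape of the oracle inequalities of Donoho and Johnstone [6]. The passage between large and small coordinates is Lemma 2.2 of [8], which we obtain from two standard integral formulas. None of these results is assumed in our proofs.

Our contribution is to show that a single posterior moment inequality, centred once at zero and once at the observation, is enough for (2). An added sign argument frees the converse from any condition on $\sigma$.

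**1.6. Contents.** Section 2 states a two-sided risk bound for one coordinate and deduces (2) and its version for functions. The Appendix proves the risk bound.

## 2. Maxisets for the Two Bayes Rules

The letters $c$ and $C$ denote positive constants that may change from line to line. They never depend on $\varepsilon$ or $k$.

**2.1. Risk of the Bayes rules in one coordinate.** Let $y=\mu+\xi$ with $\xi\sim\mathcal N(0,1)$. Write $d(y)$ for the posterior median or mean of $\mu$ under the prior $(1-w)\delta_0+w\gamma(u)\,du$. Put $\pi=(1-w)/w$ and $L=\sqrt{\log\pi}$.

**Proposition 1.** *Assume $(A_1)$, and let $m\ge1$, $0<\alpha<1$ and $\pi_*>1$. There are $c,C,\kappa>0$ such that, for all $\pi\ge\pi_*$ and all real $\mu$,*

$$\big(\mathbb E|d(\mu+\xi)-\mu|^m\big)^{1/m}\le C\big(\min(|\mu|,L)+\pi^{-\alpha/m}\big), \tag{3}$$

$$\mathbb E|d(\mu+\xi)-\mu|\ge c\,|\mu|\,\mathbf 1_{|\mu|\le\kappa L}. \tag{4}$$

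To apply this, take $\pi=\pi_\varepsilon$, so that $\varepsilon L=\lambda_\varepsilon$, and let $\mu_k=\theta_k/(\varepsilon\sigma_k)$. Then

$$\hat\theta_k-\theta_k=\begin{cases}\varepsilon\sigma_k\big(d(\mu_k+\xi_k)-\mu_k\big),&k<\Lambda_\varepsilon,\\ -\theta_k,&k\ge\Lambda_\varepsilon.\end{cases} \tag{5}$$

Below, operations on sequences are coordinatewise, and $\|\cdot\|$ is the $l_p$ norm, possibly infinite. For a random sequence $Z$ and $m=p$, Jensen's inequality and Fubini's theorem give

$$\big\|\,\mathbb E|Z|\,\big\|\le(\mathbb E\|Z\|^p)^{1/p}\le\big\|(\mathbb E|Z|^m)^{1/m}\big\|. \tag{6}$$

By $(A_2)$, $\lambda_\varepsilon$ is continuous, tends to $0$ at $0$ and tends to $\infty$ at $\infty$. It therefore takes every positive value, and Definition 2 reads

$$\theta\in B^\eta_{p,\infty}\iff\|\theta\mathbf 1_{k\ge\Lambda_\varepsilon}\|\le C\lambda_\varepsilon^{1-q/p}\quad\text{for some $C$ and all }\varepsilon>0, \tag{7}$$

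$$\theta\in wl_{p,q}(\sigma)\iff\|\sigma\mathbf 1_{|\theta|>t\sigma}\|\le Ct^{-q/p}\quad\text{for some $C$ and all }t>0. \tag{8}$$

**2.2. Attaining the rate.** The first inclusion follows from (3).

**Theorem 1.** *Assume $(A_1)$, $(A_2)$ and $(A_3)$. If $\theta\in wl_{p,q}(\sigma)\cap B^\eta_{p,\infty}$, then $R_\varepsilon(\theta)\le C\lambda_\varepsilon^{1-q/p}$ for all $\varepsilon>0$.*

*Proof.* By (3), (5) and (6),

$$R_\varepsilon(\theta)\le C\|\min(|\theta|,\lambda_\varepsilon\sigma)\|+C\varepsilon\pi_\varepsilon^{-\alpha/m}\|\sigma\mathbf 1_{k<\Lambda_\varepsilon}\|+\|\theta\mathbf 1_{k\ge\Lambda_\varepsilon}\| .$$

For the first term, Minkowski's inequality and (8) give

$$\|\min(|\theta|,\lambda_\varepsilon\sigma)\|=\Big\|\int_0^{\lambda_\varepsilon}\sigma\mathbf 1_{|\theta|>t\sigma}\,dt\Big\|\le C\int_0^{\lambda_\varepsilon}t^{-q/p}\,dt\le C\lambda_\varepsilon^{1-q/p}.$$

The second term vanishes if $\lambda_\varepsilon\ge1$, since then $\Lambda_\varepsilon\le1$. Otherwise $(A_3)$ bounds it by $C\varepsilon\le C\lambda_\varepsilon\le C\lambda_\varepsilon^{1-q/p}$. The third term is bounded by (7). $\square$

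**2.3. The converse.** The other inclusion follows from (4).

**Theorem 2.** *Assume $(A_1)$ and $(A_2)$. If $R_\varepsilon(\theta)\le C\lambda_\varepsilon^{1-q/p}$ for all $\varepsilon>0$, then $\theta\in wl_{p,q}(\sigma)\cap B^\eta_{p,\infty}$.*

*Proof.* Use Proposition 1 with, say, $m=1$ and $\alpha=1/2$. By (4) and (5), $\mathbb E|\hat\theta_k-\theta_k|\ge c|\theta_k|$ whenever $k\ge\Lambda_\varepsilon$ or $|\theta_k|\le\kappa\lambda_\varepsilon\sigma_k$. Hence, by (6),

$$\|\theta\mathbf 1_{k\ge\Lambda_\varepsilon}\|\le C\lambda_\varepsilon^{1-q/p},\qquad\|\theta\mathbf 1_{|\theta|\le\kappa\lambda_\varepsilon\sigma}\|\le C\lambda_\varepsilon^{1-q/p}. \tag{9}$$

The first bound is (7). The second says that $\|\theta\mathbf 1_{|\theta|\le s\sigma}\|\le Cs^{1-q/p}$ for all $s>0$. Since $\sigma_k=\int_{|\theta_k|/\sigma_k}^\infty|\theta_k|s^{-2}\,ds$ when $\theta_k\ne0$, we get

$$\|\sigma\mathbf 1_{|\theta|>t\sigma}\|\le\Big\|\int_t^\infty|\theta|\mathbf 1_{|\theta|\le s\sigma}\,\frac{ds}{s^2}\Big\|\le C\int_t^\infty s^{-1-q/p}\,ds\le Ct^{-q/p},$$

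which is (8). $\square$

Theorems 1 and 2 together give the maxiset theorem.

**Corollary 1.** *Under $(A_1)$, $(A_2)$ and $(A_3)$, identity (2) holds for the posterior median and for the posterior mean.*

**Remark 1.** The result is the same if $\varepsilon$ is restricted to an interval $(0,\varepsilon_0]$. In that case (9) is obtained for all small values of $\lambda_\varepsilon$. Its first bound shows that $\|\theta\|<\infty$, which extends both bounds to the remaining values.

**2.4. Comparison of the assumptions.** In [9], $\gamma$ is positive, symmetric, unimodal and absolutely continuous, and $|(\log\gamma)'|\le M$ on some half-line $[M_1,\infty)$. The function $h(u)=\log\gamma(\max(|u|,M_1))$ is then $M$-Lipschitz. The difference $\log\gamma-h$ is continuous with compact support, hence bounded. This gives $(A_1)$. Assumption $(A_2)$ is part of assumption $(H_2)$ of [9].

Conditions (8) and (11) of [9] require

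$$\sum_{k<\Lambda_\varepsilon}\sigma_k^p\le T_2\,\pi_\varepsilon^{\tau}(\log\pi_\varepsilon)^{1/4+p/2},$$

with $\tau=1/8$ for the median and $\tau=1/32$ for the mean. Either implies $(A_3)$ with $\alpha=1/4$.

Thus Theorem 1 contains Theorems 2 and 4 of [9], and Theorem 2 contains Theorems 3 and 5 of [9]. We need neither symmetry nor unimodality, nor conditions (7) and (10) of that paper. Its condition (12), imposed in the converse for the mean, is also unnecessary.

For example, let $\sigma_k=1$ and let $\pi_\varepsilon=\varepsilon^{-\nu}$ for small $\varepsilon$. Then $\nu>r$ suffices here. The conditions of [9] ask for $\nu\ge\max(p,8r)$ for the median and $\nu\ge\max(4p,32r)$ for the mean.

**2.5. Maxisets for functions in $L_p$.** Let $1<p<\infty$, let $D$ be a cube or a Euclidean space, and let $\mathcal B=(\psi_k)$ be an unconditional basis of $L_p(D)$. We estimate $f=\sum_k\theta_k\psi_k\in L_p(D)$ by $\hat f=\sum_k\hat\theta_k\psi_k$. As in [9], we assume the superconcentration inequality

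$$\Big\|\Big(\sum_{k\in F}|\sigma_k\psi_k|^s\Big)^{1/s}\Big\|_{L_p}\le C\Big\|\sup_{k\in F}|\sigma_k\psi_k|\Big\|_{L_p}\quad\text{for all sets of indices }F, \tag{10}$$

although only for $s=2$ and $s=p$.

The maxiset of $\hat f$ is defined with the $L_p$ loss. The spaces $B^\eta_{p,\infty}(\mathcal B)$ and $wl_{p,q}(\sigma)(\mathcal B)$ are obtained from Definition 2 by replacing $\sum_{k\ge t}|\theta_k|^p$ with $\|\sum_{k\ge t}\theta_k\psi_k\|_{L_p}^p$, and the weight $\sigma_k^p$ with $\sigma_k^p\|\psi_k\|_{L_p}^p$.

**Theorem 3.** *Assume $(A_1)$, $(A_2)$ and (10). Suppose that $\sum_{k<\Lambda_\varepsilon}\sigma_k^p\|\psi_k\|_{L_p}^p\le T\pi_\varepsilon^\beta$ for all $\varepsilon>0$, where $0<\beta<\min(1,p/2)$. Then, for both rules,*

$$MS(\hat f,\lambda_\varepsilon^{1-q/p},p)=wl_{p,q}(\sigma)(\mathcal B)\cap B^\eta_{p,\infty}(\mathcal B).$$

The case $\beta=1/4$ contains Theorem 6 of [9].

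*Proof.* Redefine the norm of a sequence as $\|z\|=\|(\sum_kz_k^2\psi_k^2)^{1/2}\|_{L_p}$. It is monotone in $|z|$ and satisfies Minkowski's integral inequality. By unconditionality and Khintchine's inequality, it is equivalent to $\|\sum_kz_k\psi_k\|_{L_p}$.

The reverse of (10) is trivial, so the left sides of (10) for $s=2$ and $s=p$ are comparable. In other words, $\|\sigma\mathbf 1_F\|^p$ is comparable to $\sum_{k\in F}\sigma_k^p\|\psi_k\|_{L_p}^p$. Therefore (7) and (8) now describe the two function spaces.

Take $m=\max(p,2)$ and $\alpha=\beta m/p<1$. Then $\|\sigma\mathbf 1_{k<\Lambda_\varepsilon}\|\le C\pi_\varepsilon^{\alpha/m}$, which is all that was used of $(A_3)$. The left inequality in (6) follows from the inequalities of Minkowski and Jensen. For the right one, these inequalities give, at each point of $D$,

$$\mathbb E\Big(\sum_kZ_k^2\psi_k^2\Big)^{p/2}\le\Big[\mathbb E\Big(\sum_kZ_k^2\psi_k^2\Big)^{m/2}\Big]^{p/m}\le\Big(\sum_k(\mathbb E|Z_k|^m)^{2/m}\psi_k^2\Big)^{p/2},$$

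and we integrate over $D$. The proofs of Theorems 1 and 2 use no other property of the norm, so they apply unchanged. $\square$

**Concluding remarks.** The rate in (2) tolerates an error of order $\lambda_\varepsilon\sigma_k$ on each large coordinate, and the space $wl_{p,q}(\sigma)$ is insensitive to constant factors in the threshold. This is why the exact threshold of the median, and the absence of one for the mean, play no role. Theorem 7 of [9], on realizations of the prior, is a separate result and is not considered here.

## 3. Appendix

We keep the notation and assumptions of Proposition 1, and write $\phi$ for the standard Gaussian density. Constants do not depend on $y$, $\mu$ or $\pi\ge\pi_*$. In particular, $1\le CL$.

**Lemma 1.** *There are constants $A$ and $C$ such that, for both rules and all real $y$,*

(a) $|d(y)-y|\le CL$;

(b) $|d(y)|\le2(|y|+A)\min(1,\pi^{-1}e^{y^2/2})$;

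(c) $y\,d(y)\ge0$ *if* $|y|>2A$.

*Proof.* Fix $y$. By Bayes' formula, the posterior is $\Pi=(1-a)\delta_0+aG$, where

$$G(du)=\frac{\phi(u-y)\gamma(u)}{g}\,du,\qquad g=\int\phi(v)\gamma(y+v)\,dv,\qquad\frac a{1-a}=\frac g{\pi\phi(y)}.$$

By $(A_1)$, the ratio $\gamma(y+v)/\gamma(y)$ lies between $K^{-1}e^{-M|v|}$ and $Ke^{M|v|}$. Hence

$$\int|u-y|\,G(du)\le A:=K^2\,\frac{\int|v|e^{M|v|}\phi(v)\,dv}{\int e^{-M|v|}\phi(v)\,dv}. \tag{11}$$

Also $\phi(0)\ge g\ge c\gamma(y)\ge ce^{-M|y|}$, so that

$$a\le\min(1,\pi^{-1}e^{y^2/2}),\qquad1-a\le C\pi e^{M|y|-y^2/2}. \tag{12}$$

For every real $b$ we have the key inequality

$$|d(y)-b|\le2\int|u-b|\,\Pi(du)\le2(1-a)|b|+2a\big(|y-b|+A\big). \tag{13}$$

For the mean, the first step is Jensen's inequality. For the median, it holds because $|u-b|\ge|d(y)-b|$ on a half-line of posterior mass at least $1/2$. The second step follows from (11).

Taking $b=0$ in (13) and using (12) gives (b).

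Taking $b=y$ gives $|d(y)-y|\le2(1-a)|y|+2A$, which proves (a) when $|y|\le2L$. When $|y|>2L$, we have $\pi=e^{L^2}\le e^{y^2/4}$. Then (12) gives $(1-a)|y|\le C|y|e^{M|y|-y^2/4}\le C$, and (a) follows again.

Finally, let $y>2A$. By (11), $G$ has a positive mean and gives mass at most $A/y<1/2$ to $(-\infty,0)$. Both properties pass to $\Pi$, so $d(y)\ge0$. The case $y<-2A$ is the same with signs reversed. $\square$

*Proof of Proposition 1.* Choose $\alpha<\alpha_1<\alpha_2<1$. Since $\min(1,z)^m\le z^{\alpha_1}$ for $z>0$, part (b) of the lemma gives

$$|d(y)|^m\le C(|y|+A)^m\pi^{-\alpha_1}e^{\alpha_1y^2/2}\le C\pi^{-\alpha_1}e^{\alpha_2y^2/2}.$$

A Gaussian integral gives

$$\mathbb E\,e^{\alpha_2(\mu+\xi)^2/2}=(1-\alpha_2)^{-1/2}e^{H\mu^2},\qquad H=\frac{\alpha_2}{2(1-\alpha_2)}.$$

Define $\kappa>0$ by $H\kappa^2=\alpha_1-\alpha$. As $e^{L^2}=\pi$, we obtain

$$\mathbb E|d(\mu+\xi)|^m\le C\pi^{-\alpha}\qquad\text{for }|\mu|\le\kappa L. \tag{14}$$

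*Upper bound.* If $|\mu|\le\kappa L$, then (3) follows from (14) and the triangle inequality. If $|\mu|>\kappa L$, it follows from $|d(\mu+\xi)-\mu|\le CL+|\xi|$, which holds by (a).

*Lower bound.* Let $|\mu|\le\kappa L$. By (14), $\mathbb E|d(\mu+\xi)|$ is at most a constant $A'$. If $|\mu|\ge2A'$, then

$$\mathbb E|d(\mu+\xi)-\mu|\ge|\mu|-A'\ge|\mu|/2 .$$

If $0\le\mu<2A'$, consider the event $\{\xi<-2A-2A'\}$, whose probability is a positive constant. On this event $d(\mu+\xi)\le0$ by (c), so the error is at least $|\mu|$. If $-2A'<\mu<0$, use the event $\{\xi>2A+2A'\}$ instead. This proves (4). $\square$
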